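\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Jc}{J_{\mathrm{clique}}}
\newcommand{\Jt}{J_{\mathrm{tree}}}

\title{Positive-definiteness in sparse Gaussian priors: best possible degree bounds and patterns that attain them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating a prior with independent entries to the positive-definite matrices reweights each sparsity pattern by its probability of being positive-definite. We study this probability when the diagonal equals a constant $\mu$ and the non-zero off-diagonal entries are $N(0,\sigma^2)$. For $d$-regular patterns, with $s=\sigma\sqrt d/\mu$ fixed and $d\to\infty$, we find the exact range of its exponential decay rate per edge. The matrix dimension is unrestricted. The rate is zero if $s\le 1/2$, and otherwise it fills an explicit interval. For $s>1/2$, the slowest decay occurs if and only if the clustering coefficient of the pattern tends to one, and the fastest occurs whenever the pattern has few four-cycles. It follows that, on regular patterns of growing degree, the edge marginals are preserved on average exactly when $s\le 1/2$. Beyond this threshold the truncation favours clustered patterns over tree-like patterns with the same degrees, by a factor exponential in the number of edges.
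\end{abstract}

{\small\textbf{\textit{Keywords---}} Positive-definite matrix, separable prior, graphical model, large deviations}

\bigskip

Many priors for graphical models draw the entries of a symmetric matrix independently and then condition on the result being positive-definite \citep{Wang2012,Wang2015}. Let $z$ be a sparsity pattern, that is, the adjacency matrix of a graph on $k$ vertices. We consider the symmetric matrix $\Theta=(\theta_{ij})$ whose untruncated distribution $p(\Theta\mid Z=z)$ is given by
\begin{align}
\theta_{ii}=\mu,\qquad \theta_{ij}\sim N(0,\sigma^2)\ \text{ if } z_{ij}=1,\qquad \theta_{ij}=0\ \text{ if } z_{ij}=0,
\label{eq:model}
\end{align}
independently across $i<j$, where $\mu,\sigma>0$. Taking $\mu=1$ gives a model for correlation or partial correlation matrices. Our object of study is
$$c_z=\PP_p(\Theta\succ0\mid Z=z).$$

\citet{CR2026} explained why $c_z$ matters. It controls the distance between $p$ and its truncation $p^+$, and between their marginals. It also turns a prior $p(z)$ on patterns into $p^+(z)\propto c_zp(z)$, and so multiplies the posterior odds of $z$ against $z'$ by $c_z/c_{z'}$. They suggested fixing the diagonal as a way to keep $c_z$ large. Their Theorem 3(i) states that, if $z$ has maximum degree $d$, then
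\begin{align}
c_z\ge 1-2k\,e^{-1/(2s^2)},\qquad\text{where } s=\frac{\sigma\sqrt d}{\mu}.
\label{eq:CR}
\end{align}
This is informative only for $s<1/\sqrt{2\log(2k)}$. We ask how much any bound in terms of the degrees can say about $c_z$.

Random matrix theory gives partial answers. By \citet{BvH2016}, $c_z\to1$ as $k\to\infty$ if $\mu/\sigma\ge(2+\epsilon)\sqrt d+C_\epsilon\sqrt{\log k}$. \citet{BrvH2024} sharpened this after showing that block-diagonal patterns maximise the spectral moments. These bounds give no information when $s>1/2$, or when $s$ is fixed and $d=o(\log k)$. For regular patterns and $s>1/2$, concentration of the spectral measure \citep{GZ2000} shows that $c_z$ is exponentially small in $kd$, but does not identify the rate. Exact rates are known for the Gaussian orthogonal ensemble \citep{BAG1997,DM2006}. Their derivation uses an explicit joint density for the eigenvalues, which a general pattern does not have.

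Our first contribution is a pair of bounds on $c_z$ that hold for all patterns. For $d$-regular patterns, fixed $s$ and $d\to\infty$, they read
\begin{align}
\Jc(s)-o(1)\ \le\ \frac{-\log c_z}{kd/2}\ \le\ \Jt(s)+o(1),
\label{eq:main}
\end{align}
uniformly in $k$ and $z$. Both functions are explicit, and both vanish exactly for $s\le1/2$. The left inequality is the main result. It says that, on the exponential scale, no regular pattern is more likely to be positive-definite than a disjoint union of cliques. Thus the block-diagonal patterns, which are the worst case for moment bounds, are the best case here.

Our second contribution is to show that neither function in \eqref{eq:main} can be improved. For $s>1/2$ the left side is attained if and only if the clustering coefficient tends to one, and the right side is attained by all patterns with few four-cycles. There is a similar picture for perfect matchings in regular bipartite graphs, where complete blocks give the maximum \citep{Bregman1973} and tree-like graphs the minimal growth rate \citep{Schrijver1998}. Our proofs do not use those results.

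Section \ref{sec:bounds} gives the bounds and Section \ref{sec:attain} the patterns that attain them. Section \ref{sec:effects} draws the consequences for prior marginals and posterior odds. The proofs are collected in the appendix.

{\bf Notation.} We assume throughout that $k\ge3$. Vertex $i$ has neighbourhood $N_i$ and degree $d_i$, and $|z|$ is the number of edges. The pattern is $d$-regular if all $d_i=d$. The rate per edge is $r_z=-|z|^{-1}\log c_z$. By a \emph{regular sequence} we mean a sequence of models \eqref{eq:model} in which $z$ is $d$-regular, $d\to\infty$, $s=\sigma\sqrt d/\mu$ is fixed and $k>d$ is arbitrary. For a matrix $A$, $A_S$ is the principal submatrix indexed by $S$, $\|A\|_F$ is the Frobenius norm, and $A+y$ stands for $A+yI$. We write $\log_+x=\max\{\log x,0\}$.

\section{Bounding $c_z$}\label{sec:bounds}

We begin with a lower bound that needs only two moments. It does not make $c_z$ close to 1. However, it costs only a constant factor per vertex, which is negligible per edge when the degrees are large.

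\begin{proposition}\label{prop:det}
Let $\theta_{ii}=\mu$, and let the $\theta_{ij}$ for $i<j$ be independent with mean zero. If $\sum_{j\ne i}\Var(\theta_{ij})\le\mu^2/4$ for every $i$, then $\PP(\Theta\succ0)\ge2^{-k}$.
\end{proposition}

The proof weights each positive-definite matrix by its determinant and adds one vertex at a time. This idea is borrowed from the work on graph signings of \citet{JSS2026} and \citet{Beiruty2026}, and the induction is that of \citet{HL1972}. \citet{AS2026} also use determinant weights, to bound Gaussian small-ball probabilities.

We now define the two rates. Both are zero for $s\le1/2$. For $s>1/2$, let $u\in(0,1)$ be the solution of $u(1+u)^2=s^{-2}$, and set
\begin{align*}
\Jt(s)&=\log(2s)-\frac12+\frac1{8s^2},\\
\Jc(s)&=\frac12\int_u^1\frac{(1-x)^2(1+3x)}{x}\,dx=-\frac{\log u}{2}-\frac14-\frac u2+\frac{5u^2}{4}-\frac{u^3}{2}.
\end{align*}

\begin{theorem}\label{thm:bounds}
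Let $\Theta$ follow \eqref{eq:model} for a non-empty pattern $z$.
\begin{enumerate}
\item[(i)] If all degrees are at most $d$ and $s=\sigma\sqrt d/\mu$, then
$$-\log c_z\le|z|\,\Jt(s)+k+\sqrt{k|z|}.$$
\item[(ii)] If $\hat d=\big(k^{-1}\sum_i\sqrt{d_i}\big)^2$ and $\hat s=\sigma\hat d^{1/2}/\mu$, then
$$-\log c_z\ge\frac{k\hat d}{2}\,\Jc(\hat s)-k\big(1+\log_+(\hat s\hat d)\big).$$
\end{enumerate}
In particular, every $d$-regular pattern satisfies
\begin{align}
\Jc(s)-\frac{2+2\log_+(sd)}{d}\ \le\ r_z\ \le\ \Jt(s)+\frac2d+\sqrt{\frac2d}.
\label{eq:regular}
\end{align}
\end{theorem}

For $s>1/2$, $\Jt(s)$ is the Kullback-Leibler (KL) divergence of $N(0,\mu^2/(4d))$ from $N(0,\sigma^2)$. Part (i) therefore says that one can always achieve positive-definiteness by shrinking every entry to the scale allowed by Proposition \ref{prop:det}.

Part (ii) limits what can be saved by also making the entries dependent. To prove it we replace the fixed diagonal by an exponential one. Each row of the truncated matrix is then conditionally Gaussian, as in the Gibbs samplers of \citet{Wang2012,Wang2015}. A Schur complement inequality gives a lower bound on the expected trace, which we integrate over the rate of the exponential distribution.

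\section{Attaining the bounds}\label{sec:attain}

For a $d$-regular pattern with $d\ge2$, define
$$\omega_z=\frac{\tr(z^3)}{kd(d-1)},\qquad \kappa_z=\frac{\tr(z^4)}{kd^3}.$$
Both lie in $[0,1]$. The clustering coefficient $\omega_z$ is the probability that two distinct random neighbours of a random vertex are adjacent. It equals 1 exactly for disjoint unions of cliques. The quantity $\kappa_z$ is the normalised number of closed walks of length four.

\subsection{Clustered patterns}

We need two preliminary facts. \citet[Proposition 7]{CR2026} proved that adding edges lowers the expected smallest eigenvalue. A standard log-concavity argument gives the same ordering for $c_z$.

\begin{proposition}\label{prop:mono}
Under \eqref{eq:model}, if $z_{ij}\le z'_{ij}$ for all $i,j$ then $c_z\ge c_{z'}$.
\end{proposition}

The second fact concerns a single clique. Its proof is a Coulomb gas calculation like that of \citet{DM2006}, with an added constraint on the trace that accounts for the fixed diagonal.

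\begin{proposition}\label{prop:complete}
Let $z$ be the complete pattern on $d+1$ vertices and fix $s>1/2$. Then $r_z\to\Jc(s)$ as $d\to\infty$.
\end{proposition}

Since $c_z$ factorises over connected components, disjoint unions of cliques have the same rate. Theorem \ref{thm:clique} identifies all regular sequences with this rate.

\begin{theorem}\label{thm:clique}
Along a regular sequence with $s>1/2$, $r_z\to\Jc(s)$ if and only if $\omega_z\to1$.
\end{theorem}

For example, a cyclic band pattern with $k\ge2d$ has $\omega_z\to3/4$. For $s>1/2$ it is therefore exponentially less likely to be positive-definite than a union of cliques with the same $k$ and $d$.

\subsection{Patterns with few four-cycles}

At the other extreme, nothing improves on shrinking the entries independently.

\begin{theorem}\label{thm:tree}
Along a regular sequence with $\kappa_z\to0$, $r_z\to\Jt(s)$.
\end{theorem}

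If any two distinct vertices have at most $b$ common neighbours, then $\kappa_z\le(b+1)/d$. Hence Theorem \ref{thm:tree} applies whenever $b=o(d)$. This includes all patterns without four-cycles, and also the hypercube $\{0,1\}^d$, for which $b=2$. Combining hypercubes with cliques gives all intermediate rates.

\begin{corollary}\label{cor:range}
For each $s>0$, the set of limits of $r_z$ along regular sequences is exactly $[\Jc(s),\Jt(s)]$.
\end{corollary}

No bound that depends on $z$ only through its degree sequence can therefore improve either leading term in \eqref{eq:regular}. The interval is non-degenerate for every $s>1/2$, by Theorems \ref{thm:clique} and \ref{thm:tree} applied to the hypercube. Near the threshold its endpoints are of different orders. Writing $\ell=\log(2s)$, we have $\Jt(s)\sim\ell^2$ and $\Jc(s)\sim2\ell^3/3$ as $\ell\downarrow0$.

\section{Interpretability and inference}\label{sec:effects}

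Let $\pi=N(0,\sigma^2)$ be the slab. For an edge $e=\{i,j\}$, let $\pi_e^+$ be the marginal of $\theta_e=\theta_{ij}$ under $p^+(\Theta\mid Z=z)$. \citet{CR2026} observed that marginals can be preserved even when the probability of positive-definiteness vanishes. Corollary \ref{cor:marg} locates the point at which this stops, in terms of the total variation (TV) distance.

\begin{corollary}\label{cor:marg}
Let $\Theta$ follow \eqref{eq:model} for a $d$-regular pattern $z$.
\begin{enumerate}
\item[(i)] If $s\le1/2$ then, for every $k$, $\ |z|^{-1}\sum_e\TV(\pi_e^+,\pi)\le\sqrt{(\log2)/d}$. The same holds for any other slab with mean zero and variance $\sigma^2$.
\item[(ii)] Along a regular sequence with $s>1/2$,
$$\limsup\frac1{|z|}\sum_e\frac{\E_{\pi^+_e}[\theta_e^2]}{\sigma^2}\le1-\frac{\Jc(s)}{2s-1},\qquad\liminf\frac1{|z|}\sum_e\TV(\pi_e^+,\pi)>0.$$
\end{enumerate}
\end{corollary}

For the average edge marginal, the requirement $\mu/\sigma>\sqrt{2d\log(2k)}$ that comes from \eqref{eq:CR} can thus be relaxed to $\mu/\sigma\ge2\sqrt d$. The constant 2 cannot be lowered for any sequence of regular patterns of growing degree.

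Above the threshold, the truncation also discriminates between patterns that are equally sparse.

\begin{example}
Let $d+1$ be a power of two and $k=2^d$. Let $z$ be a disjoint union of cliques of size $d+1$, and let $z'$ be the hypercube. They have the same degrees, so a Bernoulli or beta-binomial prior gives $p(z)=p(z')$. After truncation, for fixed $s$ and $d\to\infty$,
$$\frac{p^+(z)}{p^+(z')}=\frac{c_z}{c_{z'}}=\exp\Big\{|z|\big(\Jt(s)-\Jc(s)+o(1)\big)\Big\}.$$
The same factor enters the posterior odds, whatever the data. At $s=1$ we have $\Jt\approx0.318$ and $\Jc\approx0.120$, so the factor is about $1.22$ per edge. As $s\to\infty$ the limiting factor per edge tends to $2e^{-1/4}\approx1.56$. By \eqref{eq:regular}, no pair of $d$-regular patterns has a larger limiting factor at the same $s$.
\end{example}

\section{Discussion}

For a fixed diagonal, a Gaussian slab and regular patterns of large degree, the results determine what the degree reveals about $c_z$ on the exponential scale. When $\sigma\le\mu/(2\sqrt d)$ the truncation has a vanishing effect per edge, in any dimension. This makes $\mu/(2\sqrt d)$ a natural upper limit for the slab standard deviation. At a larger fixed value of $s$, the truncation shrinks the slab and introduces a preference for clustering that $p(z)$ does not express.

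Some questions remain open. We proved that $\kappa_z\to0$ is sufficient for the rate $\Jt$, but not that it is necessary. Theorem \ref{thm:bounds} covers irregular patterns, but we showed it to be sharp only for regular ones. Finally, Theorem \ref{thm:bounds}(ii) uses the Gaussian form of the slab, and we do not know for which other slabs the cliques remain extremal.

\appendix

\section{Section \ref{sec:bounds} proofs}

Dividing $\Theta$ by $\mu$, we take $\mu=1$ in all proofs. We write $m=|z|$ and let $W$ be the off-diagonal part of $\Theta$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $K$ is a convex set and $X$ is Gaussian, then $x\mapsto\PP((x,X)\in K)$ is log-concave \citep{Prekopa1973}.
\item[(F2)] If $X\sim N(0,\sigma^2I)$ is conditioned on a non-empty open convex set, then $\Var f(X)\le\sigma^2\E|\nabla f(X)|^2$ for smooth Lipschitz $f$ \citep{BL1976}.
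\item[(F3)] $\PP(\chi^2_m\le m-2\sqrt{mx})\le e^{-x}$ for $x>0$ \citep[Lemma 1]{LM2000}.
\item[(F4)] If a product distribution is conditioned on an event of probability $c$, the KL divergences of the new marginals from the original ones sum to at most $-\log c$ \citep[proof of Proposition 4]{CR2026}.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:det}}

For a set of vertices $S$, let $F(S)=\E[\det(\Theta_S)\ind(\Theta_S\succ0)]$, with $F(\emptyset)=1$. We show by induction on $|S|$ that $F(S\cup\{i\})\ge F(S)/2$ for all $i\notin S$. This is clear for $S=\emptyset$. In general, let $w=(\theta_{ij})_{j\in S}$. The Schur complement formula gives
$$\det(\Theta_{S\cup\{i\}})\ind(\Theta_{S\cup\{i\}}\succ0)\ge\det(\Theta_S)\ind(\Theta_S\succ0)\,(1-w^\top\Theta_S^{-1}w).$$
The entries of $w$ are centred, mutually independent and independent of $\Theta_S$. Also $\det(\Theta_S)(\Theta_S^{-1})_{jj}=\det(\Theta_{S\setminus\{j\}})$, and $\Theta_S\succ0$ implies $\Theta_{S\setminus\{j\}}\succ0$. Taking expectations,
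$$F(S\cup\{i\})\ge F(S)-\sum_{j\in S}\Var(\theta_{ij})F(S\setminus\{j\})\ge F(S)-\tfrac14\cdot2F(S),$$
where the last step is the induction hypothesis. Hence $F(\{1,\dots,k\})\ge2^{-k}$. By Hadamard's inequality $\det\Theta\le1$ when $\Theta\succ0$, and the result follows.

\subsection{Proof of Theorem \ref{thm:bounds}(i)}

For $s\le1/2$ apply Proposition \ref{prop:det}. For $s>1/2$, let $q$ be the distribution \eqref{eq:model} with $\sigma$ replaced by $\sigma_0=1/(2\sqrt d)$. Under $q$, $X=\sum_e\theta_e^2/\sigma_0^2$ is $\chi^2_m$-distributed, and
$$\frac{dp}{dq}=(2s)^{-m}\exp\Big\{\Big(1-\frac1{4s^2}\Big)\frac X2\Big\}.$$
Let $x=(k+1)\log2$, so that $x\le k$. By Proposition \ref{prop:det} and (F3), the event $\{\Theta\succ0,\ X>m-2\sqrt{mx}\}$ has $q$-probability at least $2^{-k}-e^{-x}=e^{-x}$. On this event $dp/dq\ge\exp\{-m\Jt(s)-\sqrt{mx}\}$. Multiplying the two bounds gives the result.

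\subsection{An auxiliary distribution}\label{app:aux}

Let $\gamma>0$ and $\lambda=\gamma/(2\sigma^2)$. Keep $W$ as in \eqref{eq:model}, but draw the diagonal entries independently from the exponential distribution with rate $\lambda$. Let $a(\lambda)$ be the probability that the resulting $\Theta$ is positive-definite, and let $\E_\gamma$ denote expectation conditional on this event. Define
$$h_i=\E_\gamma[\theta_{ii}]-\frac1\lambda,\qquad h(\gamma)=\frac1k\sum_ih_i,\qquad V_i=\sum_{j\ne i}\theta_{ij}^2.$$

\begin{lemma}\label{lem:integral}
For every $\gamma_0>0$, $\displaystyle\ -\log c_z\ge\frac{k}{2\sigma^2}\int_0^{\gamma_0}(h(\gamma)-1)\,d\gamma$.
\end{lemma}

\begin{proof}
We have $a(\lambda)=\int_{(0,\infty)^k}\lambda^ke^{-\lambda\sum_ix_i}\,\PP(\mathrm{diag}(x)+W\succ0)\,dx$. Differentiating gives $(\log a)'(\lambda)=k/\lambda-\E_\gamma\tr\Theta=-kh(\gamma)$, and $a(\lambda)\to1$ as $\lambda\to0$. Moreover $a(\lambda)\ge e^{-\lambda k}c_z$, since all diagonal entries exceed 1 with probability $e^{-\lambda k}$. Thus $-\log c_z\ge-\log a(\lambda)-\lambda k$, which is the claim at $\lambda=\gamma_0/(2\sigma^2)$.
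\end{proof}

Fix a vertex $i$ and write $N=N_i$. Let $H$ be $\Theta$ with row and column $i$ removed, and put
$$w=(\theta_{ij})_{j\in N},\qquad\Sigma=\big((H^{-1})_N\big)^{-1},\qquad B=\Sigma(\Sigma+\gamma)^{-1}\preceq I.$$
Traces and quadratic forms over an empty index set are zero.

\begin{lemma}\label{lem:row}
Under $\E_\gamma$ and given $H$, the variables $w$ and $\xi=\theta_{ii}-w^\top\Sigma^{-1}w$ are independent, with $w\sim N(0,\sigma^2B)$ and $\xi\sim\mathrm{Exp}(\lambda)$. Consequently
\begin{align}
h_i=\sigma^2\E_\gamma\tr\big[(\Sigma+\gamma)^{-1}\big]\ge0,\qquad V_i+\gamma\theta_{ii}\sim\sigma^2\chi^2_{d_i+2}.
\label{eq:row}
\end{align}
\end{lemma}

\begin{proof}
Given $H\succ0$, we have $\Theta\succ0$ if and only if $\xi>0$. The conditional density of $(w,\xi)$ is therefore proportional to $\exp\{-\lambda\xi-w^\top(I+\gamma\Sigma^{-1})w/(2\sigma^2)\}\ind(\xi>0)$, and $I+\gamma\Sigma^{-1}=B^{-1}$. The first formula in \eqref{eq:row} follows from $B\Sigma^{-1}=(\Sigma+\gamma)^{-1}$. The second follows from $V_i+\gamma\theta_{ii}=w^\top B^{-1}w+\gamma\xi$ and $\gamma\xi\sim\sigma^2\chi^2_2$.
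\end{proof}

For $y>0$, let
$$G=(\Theta+y)^{-1},\qquad R=\big((H+y)^{-1}\big)_N,\qquad\Delta_i=(\Sigma+y)^{-1}-R.$$
Block inversion and $G^2\preceq G/y$ give
\begin{align}
\frac1{G_{ii}}=\theta_{ii}+y-w^\top Rw,\qquad R_{jl}=G_{jl}-\frac{G_{ji}G_{il}}{G_{ii}},\qquad\sum_j\frac{G_{ij}^2}{G_{ii}}\le\frac1y.
\label{eq:resolvent}
\end{align}
Next write $H=\left(\begin{smallmatrix}A&C^\top\\C&D\end{smallmatrix}\right)$, where $A=H_N$. The block $C$ holds the entries that join $N$ to vertices outside $N\cup\{i\}$. Then $\Sigma=A-C^\top D^{-1}C$. With $S=\Sigma+y$ and $L=D(D+y)/y$, we have
$$R^{-1}=A+y-C^\top(D+y)^{-1}C=S+C^\top L^{-1}C.$$
The Woodbury identity now yields
\begin{align}
\Delta_i=S^{-1}C^\top Y^{-1}CS^{-1}\succeq0,\qquad\text{where } Y=L+CS^{-1}C^\top.
\label{eq:gap}
\end{align}
For a union of cliques $C=0$, and so $\Delta_i=0$. The next lemma is the key inequality.

\begin{lemma}\label{lem:key}
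Let $t\in(0,1)$ be the unique solution of $\gamma=\hat s(1-t^2)^2/t$. Set $y=\gamma/(1-t^2)$ and $M(\gamma)=\hat s\,t(1+t^2)$. Then
$$h(\gamma)\ge M(\gamma)-\frac1\lambda+(1-t^2)\frac{\sigma^2}{k}\sum_i\E_\gamma\tr\Delta_i.$$
\end{lemma}

\begin{proof}
Let $Q=(\Sigma+y)(\Sigma+\gamma)^{-1}$. Since $y>\gamma$ we have $Q\succeq I$, and since $1-t^2=\gamma/y$ we have $I=t^2B+(1-t^2)Q$. By \eqref{eq:gap},
$$\tr(QR)=\tr\big[(\Sigma+\gamma)^{-1}\big]-\tr(Q\Delta_i)\le\tr\big[(\Sigma+\gamma)^{-1}\big]-\tr\Delta_i.$$
By Lemma \ref{lem:row} and \eqref{eq:resolvent},
$$\sigma^2\E_\gamma\tr(BR)=\E_\gamma[w^\top Rw]=h_i+\frac1\lambda+y-\E_\gamma\frac1{G_{ii}}.$$
Substituting both in $\tr R=t^2\tr(BR)+(1-t^2)\tr(QR)$, and using \eqref{eq:row}, gives
$$h_i\ge\sigma^2\E_\gamma\tr R+t^2\E_\gamma\frac1{G_{ii}}-t^2y-\frac{t^2}{\lambda}+(1-t^2)\sigma^2\E_\gamma\tr\Delta_i.$$
By \eqref{eq:resolvent}, $\tr R\ge\sum_{j\in N_i}G_{jj}-1/y$. Also $\sigma^2/y+t^2/\lambda=(1+t^2)/(2\lambda)\le1/\lambda$. When we sum over $i$, each $G_{jj}$ appears $d_j$ times. Hence
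$$h(\gamma)\ge\frac1k\sum_i\E_\gamma\Big[\sigma^2d_iG_{ii}+\frac{t^2}{G_{ii}}\Big]-t^2y-\frac1\lambda+(1-t^2)\frac{\sigma^2}k\sum_i\E_\gamma\tr\Delta_i.$$
The term in square brackets is at least $2t\sigma\sqrt{d_i}$, whose average over $i$ is $2t\hat s$. Finally $t^2y=\hat s\,t(1-t^2)$, so $2t\hat s-t^2y=M(\gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}(ii)}

The claim is trivial for $\hat s\le1/2$. Otherwise let $u(1+u)^2=\hat s^{-2}$, and let $\gamma_0$ correspond to $t=\sqrt u$ in Lemma \ref{lem:key}. Then $M(\gamma_0)=1$ and $\gamma_0=\hat s^2(1-u)^2(1+u)\le\hat s^2$. As $\gamma$ increases from 0 to $\gamma_0$, $t$ decreases from 1 to $\sqrt u$. Integrating by parts and then substituting $x=t^2$,
\begin{align}
\int_0^{\gamma_0}(M(\gamma)-1)\,d\gamma=\int_{\sqrt u}^1\frac{\hat s(1-t^2)^2}{t}\,\hat s(1+3t^2)\,dt=\hat s^2\Jc(\hat s).
\label{eq:Mint}
\end{align}
Since $h\ge0$ and $M\le2\hat s$, Lemma \ref{lem:key} gives $h\ge M-\min\{2\hat s,1/\lambda\}$. Note that $\gamma_0/(2\sigma^2)\le\hat s^2/(2\sigma^2)=\hat d/2$. By Lemma \ref{lem:integral},
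$$-\log c_z\ge\frac{k\hat d}2\Jc(\hat s)-k\int_0^{\hat d/2}\min\{2\hat s,1/\lambda\}\,d\lambda,$$
and the last integral is at most $1+\log_+(\hat s\hat d)$. For a $d$-regular pattern $\hat d=d$ and $m=kd/2$, so Parts (i) and (ii) give \eqref{eq:regular}.

\section{Section \ref{sec:attain} proofs}

\subsection{Proof of Proposition \ref{prop:mono}}

It suffices to add a single edge $\{i,j\}$. Let $g(x)$ be the probability that $\Theta\succ0$ when $\theta_{ij}=x$ and the other entries follow the pattern $z$. By (F1), $g$ is log-concave. Changing the sign of row and column $i$ preserves both positive-definiteness and the distribution of the other entries, so $g$ is even. Hence $g(x)\le g(0)=c_z$ for all $x$, and averaging over $x\sim N(0,\sigma^2)$ gives $c_{z'}\le c_z$.

\subsection{Proof of Proposition \ref{prop:complete}}

Here $k=d+1$. By \eqref{eq:regular} we only need a lower bound on $c_z$. The function $g(x)=\PP(\mathrm{diag}(x)+W\succ0)$ on $\mathbb R^k$ is log-concave by (F1), invariant under permutations and non-decreasing. Averaging $x$ over permutations shows that $g(x)\le g(1,\dots,1)=c_z$ whenever $\sum_ix_i\le k$. Draw $x_i\sim N(1,2\sigma^2)$ independently and let $X=\mathrm{diag}(x)+W$. Then
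$$c_z\ge\PP(X\succ0,\ \tr X\le k).$$
The matrix $X-I$ belongs to the Gaussian orthogonal ensemble. By \citet[Section 2.5]{AGZ2010}, the unordered eigenvalues of $X$ have density
$$\Phi(l)=\frac1{\mathcal Z}\prod_{i<j}|l_i-l_j|\prod_ie^{-(l_i-1)^2/(4\sigma^2)},\qquad\mathcal Z=(2\sigma^2)^{k(k+1)/4}(2\pi)^{k/2}\prod_{j=1}^k\frac{\Gamma(1+j/2)}{\Gamma(3/2)}.$$
Stirling's formula gives $\log\mathcal Z=(k^2/2)(\log s-3/4)+O(k\log k)$.

Let $\phi\in[0,\pi]$ have density $\{(1-u)(1+\cos\phi)+u(1-\cos2\phi)\}/\pi$, and let $f$ be the density of $l=2(1-\cos\phi)/(1+u)$. Then $\E\cos\phi=(1-u)/2$, $\E\cos2\phi=-u/2$ and $\E\cos j\phi=0$ for $j\ge3$. Together with the expansion $\log|2\cos\phi-2\cos\phi'|=-2\sum_{j\ge1}j^{-1}\cos j\phi\cos j\phi'$, this gives, for independent $l,l'\sim f$,
$$\E l=1,\qquad\frac{\Var l}{s^2}=u+u^2-u^3,\qquad\E\log|l-l'|=-\log(1+u)-\frac{(1-u)^2}2-\frac{u^2}4.$$
Since $s(1+u)=u^{-1/2}$, it follows that
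$$\frac{\Var l}{2s^2}-\E\log|l-l'|+\log s-\frac34=\Jc(s).$$
Now draw $l_1,\dots,l_k$ independently from $f$. They are almost surely positive, so
$$c_z\ge\E\Big[\frac{\Phi(l_1,\dots,l_k)}{\prod_if(l_i)}\,\ind\Big(\sum_il_i\le k\Big)\Big].$$
Both $\log|l-l'|$ and $\log f(l)$ are integrable. By the laws of large numbers for means and for $U$-statistics, $2/k^2$ times the logarithm of the ratio converges in probability to $-\Jc(s)$. By the central limit theorem, the indicator equals 1 with probability tending to $1/2$. Hence $\limsup r_z\le\Jc(s)$.

\subsection{Proof of Theorem \ref{thm:clique}}

For an edge $e=\{j,l\}$, let $n_e=d-1-|N_j\cap N_l|$. This is the number of neighbours of $j$ that lie outside $N_l\cup\{l\}$. Then
\begin{align}
0\le n_e\le d-1,\qquad\sum_en_e=(1-\omega_z)\,m(d-1).
\label{eq:open}
\end{align}

\subsubsection*{Sufficiency}

Suppose that $\omega_z\to1$. We partition the vertices by the min-wise sampling of \citet{Broder1997}. Order the vertices at random, label each $j$ by the first element of $N_j\cup\{j\}$, and group vertices with equal labels. Each group has at most $d+1$ vertices. The endpoints of $e$ receive different labels with probability at most $2n_e/(d+1)$. By \eqref{eq:open}, some ordering leaves at most $2(1-\omega_z)m=o(m)$ edges between groups, and we fix such an ordering.

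Fix $\delta\in(0,1)$ and let $s'=s/(1-\delta)$. By Proposition \ref{prop:complete} there is an $n_0$ with the following property. For $n\ge n_0$, the complete pattern on $n$ vertices, with unit diagonal and standard deviation $s'/\sqrt{n-1}$, is positive-definite with probability at least $\exp\{-\binom n2(\Jc(s')+\delta)\}$. The bound remains true if we lower the standard deviation, by convexity of the positive-definite cone. It also remains true if we delete edges, by Proposition \ref{prop:mono}.

Write $W=W_1+W_2$, where $W_1$ holds the edges inside groups of size at least $n_0$. Then $W_2$ has at most $o(m)+kn_0=o(m)$ edges, and by independence
$$c_z\ge\PP\big((1-\delta)I+W_1\succ0\big)\,\PP\big(\delta I+W_2\succ0\big).$$
The group sizes $n$ satisfy $\sigma/(1-\delta)\le s'/\sqrt{n-1}$ and $\sum\binom n2\le kd/2=m$. So the first factor is at least $\exp\{-m(\Jc(s')+\delta)\}$. The second is $e^{-o(m)}$, by Theorem \ref{thm:bounds}(i) with $\mu=\delta$. Letting $\delta\to0$ gives $\limsup r_z\le\Jc(s)$, and \eqref{eq:regular} gives the matching lower bound.

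\subsubsection*{Necessity}

Suppose that $1-\omega_z\ge\tau>0$ along a subsequence, to which we restrict attention. We use the notation of Section \ref{app:aux}. Fix $\gamma>0$ and take $t,y$ as in Lemma \ref{lem:key}. Constants below depend only on $(s,\gamma,\tau)$. We claim that
\begin{align}
\liminf\frac1{kd}\sum_i\E_\gamma\tr\Delta_i>0.
\label{eq:strict}
\end{align}
Since $\sigma^2=s^2/d$ and $1/\lambda\to0$, this and Lemma \ref{lem:key} give $\liminf h(\gamma)>M(\gamma)$ for every $\gamma>0$. As $h\ge0$ and $k/(2\sigma^2)=m/s^2$, Lemma \ref{lem:integral}, Fatou's lemma and \eqref{eq:Mint} then give $\liminf r_z>\Jc(s)$. It remains to prove \eqref{eq:strict}.

\emph{Step 1: $\Delta_i$ controls the entries leaving $N_i$.} Let $T_i=\|C\|_F^2$, $U_1=\tr(CSC^\top)$ and $U_2=\tr(C^\top YC)$. By the Cauchy-Schwarz inequality and \eqref{eq:gap},
$$T_i^2\le U_1\tr(CS^{-1}C^\top),\qquad\big(\tr(CS^{-1}C^\top)\big)^2\le U_2\tr\Delta_i.$$
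Hence $T_i\le U_1^{1/2}U_2^{1/4}(\tr\Delta_i)^{1/4}$. Since $yI\preceq S\preceq A+y$,
$$U_1\le\|A\|_F\|C^\top C\|_F+yT_i,\qquad U_2\le\frac{\|DC\|_F^2+\|C^\top C\|_F^2}{y}+\|C\|_F\|DC\|_F.$$
By \eqref{eq:row}, the moments of each fixed order of $V_j$ and $\theta_{jj}$ are bounded. Thus $\|A\|_F^2$ and $T_i$ have expectation $O(d)$.

For $j\in N_i$, let $C_j$ be the corresponding column of $C$. Condition on $\Theta$ without row and column $j$, which determines $D$ and the other columns of $C$. By Lemma \ref{lem:row} at vertex $j$, $C_j$ is then centred Gaussian, supported on $N_j$, with covariance at most $\sigma^2I$. Therefore, for $j'\ne j$,
$$\E_\gamma|DC_j|^2\le\sigma^2\sum_{l\in N_j}\E_\gamma[\theta_{ll}^2+V_l]=O(1),\qquad\E_\gamma(C_j^\top C_{j'})^2\le\sigma^2\E_\gamma V_{j'}=O(1/d).$$
Also $\E_\gamma|C_j|^4\le\E_\gamma V_j^2=O(1)$. So $\|DC\|_F^2$ and $\|C^\top C\|_F^2$ have expectation $O(d)$, and hence so do $U_1$ and $U_2$. H\"older's inequality now gives a constant $K$ such that
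$$\big(\E_\gamma T_i/d\big)^4\le K\,\E_\gamma\tr\Delta_i/d\qquad\text{for all } i.$$
By Jensen's inequality, \eqref{eq:strict} follows if $(kd)^{-1}\sum_i\E_\gamma T_i$ is bounded away from zero.

\emph{Step 2: these entries are not small.} Let $\rho_e=\E_\gamma[\theta_e^2]/\sigma^2$. Each edge $e$ contributes to $T_i$ for exactly $2n_e$ vertices $i$, so $\sum_i\E_\gamma T_i=2\sigma^2\sum_en_e\rho_e$. Before truncation, all diagonal entries exceed $2s$ with probability $e^{-2s\lambda k}$. Proposition \ref{prop:det} with $\mu=2s$ therefore gives $a(\lambda)\ge e^{-2s\lambda k}2^{-k}$. A Gaussian has the largest entropy for a given second moment, so (F4) gives
$$\frac12\sum_e(\rho_e-1-\log\rho_e)\le-\log a(\lambda)\le2s\lambda k+k\log2=O(m).$$
Each summand is non-negative and diverges as $\rho_e\to0$. Hence there is a constant $\epsilon>0$ such that at most $\tau m/2$ edges have $\rho_e<\epsilon$. By \eqref{eq:open}, $\sum_en_e\rho_e\ge\epsilon\tau m(d-1)/2$. It follows that
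$$\frac1{kd}\sum_i\E_\gamma T_i\ge\frac{\epsilon\tau s^2(d-1)}{2d},$$
which completes the proof.

\subsection{Proof of Theorem \ref{thm:tree}}

By \eqref{eq:regular} it suffices to show that $\liminf r_z\ge\Jt(s)$ for $s>1/2$. We use the notation of Section \ref{app:aux}, now with arbitrary fixed $\gamma,y>0$. For variables $X_i$ indexed by the vertices, write $\langle X\rangle=k^{-1}\sum_i\E_\gamma X_i$. A superscript $\circ$ denotes the off-diagonal part of a matrix.

\emph{Step 1: $G$ is nearly diagonal on a typical neighbourhood.} Given the diagonal of $\Theta$, the edge entries are Gaussian conditioned on a convex set. Changing the sign of row and column $j$ preserves their distribution and changes the sign of $G_{jl}$ for $l\ne j$. So $G_{jl}$ has conditional mean zero. Its derivative with respect to $\theta_{ab}$ is $-(G_{ja}G_{bl}+G_{jb}G_{al})$, and (F2) gives
$$\E_\gamma[G_{jl}^2]\le2\sigma^2\E_\gamma\big[(G^2)_{jj}(G^2)_{ll}\big]\le2\sigma^2/y^4.$$
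We also have $\sum_{j,l}G_{jl}^2\le k/y^2$. By the Cauchy-Schwarz inequality,
\begin{align}
\sum_i\E_\gamma\|G_{N_i}^\circ\|_F^2=\sum_{j\ne l}(z^2)_{jl}\,\E_\gamma[G_{jl}^2]\le\Big(\tr(z^4)\,\frac{2\sigma^2k}{y^6}\Big)^{1/2}=\frac{s\sqrt{2\kappa_z}}{y^3}\,kd=o(kd).
\label{eq:offdiag}
\end{align}

\emph{Step 2: an approximate recursion.} Let $\zeta_i=w^\top Rw-\sum_{j\in N_i}\theta_{ij}^2G_{jj}$. By \eqref{eq:resolvent},
$$|\zeta_i|\le|w^\top R^\circ w|+\frac1y\max_{j\in N_i}\theta_{ij}^2,\qquad\|R^\circ\|_F\le\|G_{N_i}^\circ\|_F+\frac1y.$$
Given $H$, $w$ is centred Gaussian with covariance at most $\sigma^2I$. Hence $\E_\gamma\max_j\theta_{ij}^2\le(3d\sigma^4)^{1/2}\to0$. Diagonalising $R^\circ$ also shows that $\E_\gamma[\,|w^\top R^\circ w|\mid H]\le\sigma^2\sqrt d\,\|R^\circ\|_F$. Together with \eqref{eq:offdiag}, these bounds give $\langle|\zeta|\rangle\to0$. Since $\zeta_i$ is a difference of two numbers in $[0,V_i/y]$,
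$$\langle V|\zeta|\rangle\le\langle|\zeta|\rangle^{1/2}\langle V^3/y\rangle^{1/2}\to0.$$

\emph{Step 3: a lower bound on $h$.} By \eqref{eq:resolvent}, $\theta_{ii}+y-\zeta_i=1/G_{ii}+\sum_{j\ne i}\theta_{ij}^2G_{jj}$. Multiply by $V_i$ and sum over $i$. By symmetry $\sum_iV_i/G_{ii}=\sum_i\sum_{j\ne i}\theta_{ij}^2/G_{jj}$, so
\begin{align}
\sum_iV_i(\theta_{ii}+y-\zeta_i)=\sum_i\sum_{j\ne i}\theta_{ij}^2\Big(\frac1{G_{jj}}+V_iG_{jj}\Big)\ge2\sum_iV_i^{3/2}.
\label{eq:amgm}
\end{align}
By \eqref{eq:row}, $V_i+\gamma\theta_{ii}\to s^2$ in $L^2$, uniformly in $i$. Let $(v,b)$ be any limit point of the bounded sequence $(\langle V\rangle,h(\gamma))$. Then $v+\gamma b=s^2$, and along the corresponding subsequence
$$\frac1k\sum_i\E_\gamma[V_i\theta_{ii}]=\frac{s^2\langle V\rangle-\langle V^2\rangle}{\gamma}+o(1)\le\frac{v(s^2-v)}\gamma+o(1)=vb+o(1).$$
Take expectations in \eqref{eq:amgm} and use $\langle V^{3/2}\rangle\ge\langle V\rangle^{3/2}$. This gives $v(b+y)\ge2v^{3/2}$. The pair $(v,b)$ does not depend on $y$, so $b\ge2\sqrt v$ if $v>0$. The same holds if $v=0$, because $b\ge0$. Therefore $b^2/4+\gamma b\ge s^2$. In other words, $\liminf h(\gamma)\ge b_*(\gamma)$, where $b_*(\gamma)\in(0,2s)$ solves $\gamma=s^2/b_*-b_*/4$.

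Finally take $\gamma_0=s^2-1/4$, for which $b_*(\gamma_0)=1$. Lemma \ref{lem:integral}, Fatou's lemma and integration by parts give
$$\liminf r_z\ge\frac1{s^2}\int_0^{\gamma_0}(b_*(\gamma)-1)\,d\gamma=\frac1{s^2}\int_1^{2s}\Big(\frac{s^2}b-\frac b4\Big)db=\Jt(s).$$

\subsection{Proof of Corollary \ref{cor:range}}

By \eqref{eq:regular} every limit lies in the stated interval, and $r_z\to0$ if $s\le1/2$. For $s>1/2$ and $\alpha\in[0,1]$, take a disjoint union of cliques of size $d+1$ and copies of $\{0,1\}^d$, such that the fraction of vertices in cliques tends to $\alpha$. Since $\log c_z$ is additive over components, Proposition \ref{prop:complete} and Theorem \ref{thm:tree} give $r_z\to\alpha\Jc(s)+(1-\alpha)\Jt(s)$.

\section{Section \ref{sec:effects} proofs}

\subsection{Proof of Corollary \ref{cor:marg}}

{\bf Part (i).} By Proposition \ref{prop:det} and (F4), the mean KL divergence over the edges is at most $(k\log2)/m=(2\log2)/d$. Pinsker's and Jensen's inequalities give the claim. Only the mean and variance of the slab were used.

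{\bf Part (ii).} By (F1), $\psi(x)=-m^{-1}\log\PP(xI+W\succ0)$ is convex on $(0,\infty)$. We have $\psi(1)=r_z\ge\Jc(s)-o(1)$ by \eqref{eq:regular}, and $\psi(2s)\le(2\log2)/d$ by Proposition \ref{prop:det}. Let $\bar\rho=m^{-1}\sum_e\E_{\pi_e^+}[\theta_e^2]/\sigma^2$. Write $\PP(xI+W\succ0)=\PP(I+W/x\succ0)$ and differentiate the Gaussian density of $W/x$ in $x$. This gives $-\psi'(1)=1-\bar\rho$. By convexity,
$$1-\bar\rho\ge\frac{\psi(1)-\psi(2s)}{2s-1}\ge\delta-o(1),\qquad\text{where }\delta=\frac{\Jc(s)}{2s-1}>0.$$
This is the first claim. For the second, choose $K$ such that $\E\min\{X^2,K\}\ge1-\delta/2$ for $X\sim N(0,1)$. The function $\theta\mapsto\min\{\theta^2/\sigma^2,K\}$ takes values in $[0,K]$, so
$$K\,\TV(\pi_e^+,\pi)\ge1-\frac\delta2-\frac{\E_{\pi_e^+}[\theta_e^2]}{\sigma^2}.$$
Averaging over the edges gives $\liminf m^{-1}\sum_e\TV(\pi_e^+,\pi)\ge\delta/(2K)>0$.

\end{document}
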